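\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\begin{document}

\title{A Short Proof of Oracle Normality in Linear Regressions\\ with Two-Way Unobserved Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freeman and Kristensen propose a sample-split, Neyman orthogonal estimator of the slope in a panel regression with nonparametric two-way fixed effects. Their main result is that it is $\sqrt{NT}$-asymptotically normal with the oracle variance. We give a short, self-contained proof, first for general linear smoothers and then for their eigenfunction backfitting estimator. The general result needs one identity and Chebyshev's inequality. The identity exposes a term that the original conditions do not control, and an example shows that a condition on it must be added. For the eigenfunction estimator we verify all the conditions on the smoother, including the new one, by matrix inequalities and Fourier inversion. This part makes explicit some assumptions that the original proof leaves tacit, and lowers the required singular value decay exponent from $8/3$ to $1$.
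\end{abstract}

\section{Introduction}

Consider the panel regression
\begin{equation}\label{model}
Y_{it}=X_{it}'\beta+g(\alpha_i,\gamma_t)+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\end{equation}
with $K$ regressors, latent effects $\alpha_i$ and $\gamma_t$, and an unknown function $g$. Additive effects and the interactive effects of \citet{Bai} are cases in which $g$ has finite rank. When the rank is infinite, the rate that \citet{FW} obtain for least squares is too slow for standard inference.

\citet{FK}, henceforth FK, recover the $\sqrt{NT}$ rate. They remove a two-way nonparametric fit from both $Y$ and $X$, using weights computed from other parts of the sample. Their main result has two layers. Their Theorem 3 gives the oracle normal limit for any linear smoother that meets high-level conditions. Their Corollary 4 gives the same limit for kernel backfitting on estimated eigenfunctions of $g$. The proof imports a least squares rate from \citet{FW}, factor model expansions from \citet{Bai} and \citet{BaiNg}, and backfitting asymptotics from \citet{OR} and \citet{Ops}. It then computes the bias and variance of the remainder term by term.

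We prove both layers without these imports. The first layer takes a single identity. The second rests on three observations.
\begin{enumerate}
\item A backfitting residual can be bounded through any \emph{one} of its smoothers. So only a fixed number of eigenfunctions must be estimated well, however many are used. This replaces the weak factor theory and the backfitting asymptotics.
\item Fourier inversion writes the heterogeneity as a mixture of rank-one matrices, and on a rank-one matrix the row and column errors multiply exactly. This replaces the Taylor expansions.
\item The smoothed noise is controlled by the Frobenius norm of the smoother, which is bounded by counting occupied bins. This replaces the variance calculation and the assumptions on the densities of the proxies.
\end{enumerate}

Our statements are not verbatim those of FK. Their Theorem 3 is false as printed, and we prove it with the missing condition identified (Remark~\ref{rem:general}). For their Corollary 4 we spell out conditions that their proof uses but does not list (Remark~\ref{rem:specific}). One of these is stability of the Nadaraya--Watson backfitting equations, which we assume and do not derive. With symmetrised kernel weights we need no such assumption.

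The closest later work is \citet[Appendix C]{CF}, who adapt the backfitting analysis to other proxies. Their bounds still carry powers of the number of proxies, and they need a decay exponent above $4$ when that number grows. Both they and \citet{FKb} note that a fixed number of eigenfunctions can suffice, and the former also control singular vectors by a perturbation bound.

Most of our tools are known. The score is that of \citet{Rob}, and the conditioning argument is standard in cross-fitting \citep{DML}. Two-way differencing is used to obtain a product of errors by \citet{FFW}, \citet{FW}, \citet{Fre} and \citet{Dwi}. Approximating a function one Fourier mode at a time is familiar from \citet{Bar}. Other sources are credited where they are used.

Section~\ref{s:general} treats general linear smoothers. Section~\ref{s:est} defines the eigenfunction estimator, Section~\ref{s:asy} derives its limit, and Section~\ref{s:con} concludes. The Appendix contains the proofs.

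\section{A general result for estimation of $\beta$}\label{s:general}

Put $n=NT$, $\Gamma_{it}=g(\alpha_i,\gamma_t)$, $\Gamma_{X,it}=g_X(\alpha_i,\gamma_t):=\E[X_{it}|\alpha_i,\gamma_t]$ and $\eta_{it}=X_{it}-\Gamma_{X,it}$. The matrix of the $k$th regressor is $X_k=\Gamma_{X,k}+\eta_k$, and $b\cdot X:=\sum_kb_kX_k$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the \emph{unscaled} Euclidean or Frobenius inner product and norm, $\|\cdot\|_\op$ for the operator norm, and $s_j(\cdot)$ for the $j$th largest singular value. A linear map on matrices is identified with the matrix that acts on their vectorisations.

Halving the units and the periods splits the panel into four folds. For a given fold, let $\F$ be generated by all fixed effects and by the observations outside the fold. Let $\W$ be an $\F$-measurable linear map on matrices indexed by the fold, with adjoint $\W^*$, and put $\M=I-\W$. We suppress the fold in the notation. The estimator is pooled least squares on the residuals:
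\begin{equation}\label{est}
\hat\beta=\hat\Omega_X^{-1}\Big[\frac1n\sum_{\rm folds}\langle\M X_k,\M Y\rangle\Big]_k,\qquad
\hat\Omega_X=\Big[\frac1n\sum_{\rm folds}\langle\M X_k,\M X_l\rangle\Big]_{k,l}.
\end{equation}

\begin{assumption}[Errors]\label{a:err}
(i) $n^{-1}\sum_{it}\eta_{it}\eta_{it}'\to_p\Omega_X$, which is nonsingular, and $n^{-1/2}\sum_{it}\eta_{it}\varepsilon_{it}\to_d\mathcal N(0,\Sigma)$.
(ii) On each fold, the matrices $\E[\vect(\eta_k)\vect(\eta_k)'|\F]$ and $\E[\vect(\varepsilon)\vect(\varepsilon)'|\F,X]$ have operator norm $O_p(1)$.
\end{assumption}

\begin{theorem}\label{t:general}
Let Assumption~\ref{a:err} hold. Suppose that, on each fold and for each $k$,
\begin{equation}\label{high}
(1+\|\W\|_\op)\big(\|\M\Gamma\|+\|\M\Gamma_{X,k}\|\big),\qquad
\langle\M\Gamma_{X,k},\M\Gamma\rangle,\qquad
\|\W^*\W\eta_k\|
\end{equation}
are all $o_p(\sqrt n)$. Then $\hat\Omega_X\to_p\Omega_X$ and
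\begin{equation}\label{expansion}
\sqrt n\,\hat\Omega_X(\hat\beta-\beta)=\frac1{\sqrt n}\sum_{it}\eta_{it}\varepsilon_{it}-\Delta+o_p(1),\qquad
\Delta_k:=\frac1{\sqrt n}\sum_{\rm folds}\langle\W^*\eta_k,\varepsilon\rangle .
\end{equation}
Consequently,
\begin{equation}\label{clt}
\sqrt{NT}(\hat\beta-\beta)\to_d\mathcal N(0,\Omega_X^{-1}\Sigma\Omega_X^{-1})
\end{equation}
whenever $\Delta=o_p(1)$. This is the case if $\|\W^*\eta_k\|=o_p(\sqrt n)$ for all folds and $k$, and in particular if each $\W$ is symmetric or has $\|\W\|=o_p(\sqrt n)$.
\end{theorem}

\begin{remark}\label{rem:general}\upshape
The conditions on \eqref{high} are those of FK's Theorem 3, with their $\xi_\Gamma$ and $\xi_X$ read, as in their proof, as the root mean squares of $\M\Gamma$ and $\M\Gamma_X$. Their condition on the conditional means of the errors is not needed. There are three other differences.

(i) We write $1+\|\W\|_\op$ for their $\|\W\|_\op$. The two are equivalent for any smoother that reproduces constants. Without the change, $\W=0$ would meet the first condition vacuously.

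(ii) The bound for $\varepsilon$ is conditional on $X$ and the fixed effects, as it is in their proof. Without the conditioning on $X$, \eqref{clt} can fail even for symmetric $\W$.

(iii) FK omit $\Delta$. Sample splitting places the weights outside the fold, but $\W\varepsilon$ still consists of errors from inside it. Under all their conditions, amended as in (i) and (ii), \eqref{clt} can fail. By \eqref{expansion}, $\Delta=o_p(1)$ is necessary as well as sufficient for $\hat\beta$ to be asymptotically equivalent to the oracle estimator.
\end{remark}

\section{The eigenfunction estimator}\label{s:est}

Let $\alpha_i$ and $\gamma_t$ have laws $\pi_\alpha$ and $\pi_\gamma$. Let $g=\sum_r\sigma_ru_rv_r$ be the singular value decomposition of $g$ in $L^2(\pi_\alpha\otimes\pi_\gamma)$.

\begin{assumption}[Heterogeneity]\label{a:g}
(i) For a fixed $R_0$, $\sigma_1>\dots>\sigma_{R_0}>\sigma_{R_0+1}$, and $g$ and each coordinate of $g_X$ can be written in the form
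\[
\sum_{r\le R_0}\phi_r\big(u_r(\alpha),v_r(\gamma)\big),
\]
with continuous $\phi_r$ in the Sobolev space $H^3(\mathbb R^2)$.
(ii) The sequence $\{\alpha_i\}$ is independent of $\{\gamma_t\}$. For every bounded $\psi$, a sum of $m$ consecutive terms $\psi(\alpha_i)$, or $\psi(\gamma_t)$, has variance at most $Cm\sup\psi^2$.
\end{assumption}

The variance bound holds for i.i.d.\ effects, and for strongly mixing effects with summable mixing coefficients.

\subsection{First-step estimation of the proxies}

On a half-panel, let $(\hat\beta_{LS},\hat\lambda,\hat f)$ minimise $\|Y-b\cdot X-\lambda f'\|^2$, where $\lambda$ and $f$ have $R_1$ columns. The columns $\hat f_r$ are normalised to be orthogonal with unit mean square, and the columns $\hat\lambda_r$ to be orthogonal with decreasing norms. A given fold takes its $\hat\lambda$ from the half-panel of periods outside the fold, and its $\hat f$ from the half-panel of units outside the fold. Both are $\F$-measurable.

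\subsection{Second-step backfitting}

We keep the first $R_2$ proxies. Given smoother matrices $S_1,\dots,S_{R_2}$ and a vector $y$ indexed by the units of the fold, the backfitting equations and their residual are
\begin{equation}\label{bf}
z_r+S_r\sum_{\ell\ne r}z_\ell=S_ry\quad(r\le R_2),\qquad Ay:=y-\sum_rz_r .
\end{equation}
Let $\K$ be a bounded probability density supported on $[-1,1]$, with $\K\ge c$ on $[-c,c]$ for some $c>0$. Put $\K_h=\K(\cdot/h)/h$. For a given $r$, write $x_i=\hat\lambda_{ir}$ and define
\[
H_{r,ij}=\frac{\K_h(x_i-x_j)}{\sum_l\K_h(x_i-x_l)},\qquad
\tilde H_{r,ij}=\int\frac{\K_h(x-x_i)\K_h(x-x_j)}{\sum_l\K_h(x-x_l)}\,dx,
\]
with $0/0=0$. We allow two choices of weights.
\begin{itemize}
\item[(a)] \emph{Nadaraya--Watson}, as in FK. With $Q$ the demeaning matrix, $S_r=QH_r$, and $y$ is replaced by $Qy$ before \eqref{bf} is applied.
\item[(b)] \emph{Symmetrised}. Here $S_r=(1-h^2)\tilde H_r$.
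\end{itemize}
The matrix $\tilde H_r$ is the smoother behind the smooth backfitting of \citet{MLN}; see \citet{HC} and \citet{HY}. The factor $1-h^2$ takes the place of centring. With weights (b), \eqref{bf} has a unique solution for every $h\in(0,1)$. With weights (a) this can fail, so we impose the following in both directions of each fold.

\begin{assumption}[Stability, for weights (a) only]\label{a:stab}
There is $\kappa=O_p(1)$ such that, with probability approaching one, \eqref{bf} is solvable for every $y$, and all vectors $z_1,\dots,z_{R_2}$ satisfy
\[
\Big\|\sum_rz_r\Big\|\le\kappa\sum_r\Big\|z_r+S_r\sum_{\ell\neq r}z_\ell\Big\| .
\]
\end{assumption}

This makes $A$ a well-defined linear map; where it is not, set $A=0$. The assumption is automatic for $R_2=1$. For fixed $R_2$, it holds if the matrix of the system \eqref{bf} has an inverse with operator norm $O_p(1)$.

Define $B$ from $\hat f$ as $A$ was defined from $\hat\lambda$. The eigenfunction estimator is \eqref{est} with
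\begin{equation}\label{twoway}
\M Z=AZB'.
\end{equation}
FK also describe an iterated product of one-proxy residual makers. Their proofs concern the backfitting solution, as do those of \citet[footnote 1]{CF} and ours.

\section{Asymptotic Theory}\label{s:asy}

\begin{assumption}[First step]\label{a:first}
There are $\rho>1$ and $c_0>0$ such that, on each half-panel,
\begin{gather*}
\sum_{j>R_1}s_j(\Gamma)^2=O_p(nR_1^{-2\rho}),\qquad \|\varepsilon\|_\op=O_p(\sqrt{N+T}),\\
\|X_k\|=O_p(\sqrt n),\qquad\langle X_k,\varepsilon\rangle=O_p(\sqrt n),
\end{gather*}
and $\min_{\|\delta\|=1}\sum_{j>2R_1}s_j(\delta\cdot X)^2\ge c_0n$ with probability approaching one.
\end{assumption}

\begin{assumption}[Tuning]\label{a:tune}
$N\asymp T$ and $R_1\asymp N^{1/(2\rho)}$. Both bandwidths are of exact order $N^{-\tau}$, with $1/4<\tau<1$. Finally, $R_0\le R_2\le R_1$ and $R_2^3=o(N^{1-\tau})$.
\end{assumption}

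Assumption~\ref{a:first} is taken from FK's Assumptions 4--7, with non-collinearity normalised as in \citet{MW}. FK require $\rho>8/3$, $1/4<\tau<1-2/(3\rho)$ and $R_2\lesssim N^{1/(6\rho)}$. Assumption~\ref{a:tune} contains this whole range, since there $R_2^3\lesssim N^{1/(2\rho)}=o(N^{1-\tau})$. The four lemmas below are stated under Assumptions~\ref{a:g}--\ref{a:tune}.

\subsection{First-step estimators}

Put $\xi=R_1^{-\rho}+\sqrt{R_1/N}\asymp N^{-1/2+1/(4\rho)}$.

\begin{lemma}\label{l:ls}
On each half-panel, $\hat\beta_{LS}-\beta=O_p(\xi)$.
\end{lemma}

The proof uses the basic inequality of least squares, as in \citet{MW} and \citet{JW}. For the next lemma, write $\mathbf u_r=(u_r(\alpha_i))_i$ and $\mathbf v_r=(v_r(\gamma_t))_t$.

\begin{lemma}\label{l:eig}
On each half-panel, $\max_{r\le R_1}(\|\hat\lambda_r\|+\|\hat f_r\|)=O_p(\sqrt N)$. For each $r\le R_0$ there are scalars $c_r,d_r=O_p(1)$ with
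\[
\|\mathbf u_r-c_r\hat\lambda_r\|+\|\mathbf v_r-d_r\hat f_r\|=O_p(\sqrt N\xi).
\]
\end{lemma}

This is a one-vector case of the argument of \citet{DK}. No accuracy is claimed, or needed, for $r>R_0$.

\subsection{Second-step estimators}

Exponentials of vectors are taken entry by entry.

\begin{lemma}\label{l:bf}
For either choice of weights, $\|I-A\|=o_p(\sqrt N)$. Moreover, there is $C_N=O_p(1)$ such that $\|A\|_\op\le C_N$ and
\[
\|Ae^{\ii\omega\hat\lambda_r}\|\le C_N\sqrt N\,(1+|\omega|)h\qquad\text{for all }\omega\in\mathbb R,\ r\le R_2 .
\]
The same holds for $B$ and $\hat f$.
\end{lemma}

For weights (b), the proof starts from the closed form for backfitting in \citet{BHT}. The bin counting is the device used for distribution-free kernel regression by \citet{DW}.

\begin{lemma}\label{l:bias}
On each fold, $\|A\Gamma B'\|$ and $\|A\Gamma_{X,k}B'\|$ are $o_p(n^{1/4})$.
\end{lemma}

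\subsection{The limit distribution of $\hat\beta$}

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:err}, \ref{a:g}, \ref{a:first} and \ref{a:tune} hold. Use either weights (a) under Assumption~\ref{a:stab}, or weights (b). Then the estimator defined by \eqref{est} and \eqref{twoway} satisfies
\[
\sqrt{NT}(\hat\beta-\beta)\to_d\mathcal N(0,\Omega_X^{-1}\Sigma\Omega_X^{-1}).
\]
\end{theorem}

\begin{remark}\label{rem:specific}\upshape
With weights (a), this is our version of FK's Corollary 4. It does not use their density conditions (Assumption 9) or their factor model conditions (Assumptions A.1--A.3). Four conditions are explicit here that are not in their statement.

(i) Assumption~\ref{a:g}(i) is the additive representation of their Theorem 5, in the form in which the proof of their Lemma 4 uses it: the indices are the coordinates being smoothed on, and the components have three Sobolev derivatives. It cannot be derived from their rank condition (Assumption 3), which is local. A $g$ on $[0,4\pi]^2$ with period $2\pi$ in each argument can meet that condition, yet $g_X=\alpha\gamma$ is not a function of its periodic eigenfunctions.

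(ii) FK set aside the rotation between sample and population eigenfunctions. Additivity is not invariant to rotation, so we bound this error, using Assumption~\ref{a:g}(ii). Comparable sampling conditions appear in \citet[Assumption 2]{CF}.

(iii) Our kernel is nonnegative and bounded away from zero near the origin, so that the denominators of $H_r$ cannot vanish.

(iv) FK take the existence and boundedness of the backfitting weights from \citet{OR} and \citet{Ops}. These properties depend on the joint distribution of the proxies, whereas FK restrict only the marginals. Assumption~\ref{a:stab} fills this role.
\end{remark}

\section{Conclusion}\label{s:con}

Oracle normality follows from three properties of the one-way residual makers. They are bounded, they differ from the identity by $o_p(\sqrt N)$ in Frobenius norm, and they nearly annihilate slow oscillations in each leading proxy. All three hold for symmetrised weights, however dependent the proxies are. For Nadaraya--Watson weights they follow from stability of the backfitting equations. Primitive conditions for that stability, with several estimated proxies, are left open.

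\appendix
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

\section{Proof of technical results}

Besides Fourier inversion, we use four textbook facts about matrices.
\begin{itemize}
\item Eckart--Young: $\min_{\operatorname{rank}L\le R}\|Z-L\|^2=\sum_{j>R}s_j(Z)^2$, and the minimisers are the truncated singular value decompositions.
\item Weyl: $|s_j(Z)-s_j(L)|\le\|Z-L\|_\op$.
\item Schur: $\|Z\|_\op^2$ is at most the largest absolute row sum times the largest absolute column sum.
\item If $0\prec Z\preceq L$, then $L^{-1}\preceq Z^{-1}$.
\end{itemize}
The constant $C$ may change from line to line.

\subsection{Proof of Section~\ref{s:general} results}

\begin{proof}[Proof of Theorem~\ref{t:general}]
Assumption~\ref{a:err}(ii) and the conditional Chebyshev inequality give
\begin{equation}\label{cheb}
\langle a,\eta_k\rangle=O_p(\|a\|),\qquad\|\mathcal L\eta_k\|=O_p(\|\mathcal L\|),\qquad\langle b,\varepsilon\rangle=O_p(\|b\|).
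\end{equation}
Here the matrix $a$ and the linear map $\mathcal L$ are $\F$-measurable, while $b$ may also depend on $X$, and hence on $\eta$.

We have $\|\W\eta_k\|^2\le\|\eta_k\|\,\|\W^*\W\eta_k\|=o_p(n)$. So $\M X_k-\eta_k=\M\Gamma_{X,k}-\W\eta_k$ has norm $o_p(\sqrt n)$, which gives $\hat\Omega_X\to_p\Omega_X$.

The $k$th entry of $n\hat\Omega_X(\hat\beta-\beta)$ is the sum over folds of
\begin{align*}
\langle\M X_k,\M(\Gamma+\varepsilon)\rangle
={}&\langle\eta_k-\W^*\eta_k,\varepsilon\rangle+\langle\M\Gamma_{X,k},\M\Gamma\rangle+\langle\M^*\M\Gamma,\eta_k\rangle\\
&+\langle\M^*\M\Gamma_{X,k}-\W\eta_k+\W^*\W\eta_k,\varepsilon\rangle .
\end{align*}
Since $\|\M^*\|_\op\le1+\|\W\|_\op$, the last three terms are $o_p(\sqrt n)$ by \eqref{high} and \eqref{cheb}. This proves \eqref{expansion}, and \eqref{clt} follows when $\Delta=o_p(1)$.

Finally, \eqref{cheb} gives $\langle\W^*\eta_k,\varepsilon\rangle=O_p(\|\W^*\eta_k\|)$. That norm is $O_p(\|\W\|)$ in general, and it equals $\|\W\eta_k\|=o_p(\sqrt n)$ for symmetric $\W$.
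\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:general}]
Take $K=1$, $\Gamma=\Gamma_X=0$, and $N=T$ divisible by four. In both examples $\Omega_X=1$, $\E[\varepsilon|X]=0$, and both errors have mean zero given $\F$.

For (ii), let all $\eta_{it}$ and $e_{it}$, and one variable $s$ per fold, be independent standard normals. Let $\W$ replace each entry by its row mean within the fold, and put $\varepsilon=e+s\W\eta$. Then $\E[\vect(\varepsilon)\vect(\varepsilon)'|\F]=I+\W$ is bounded, and $\|\W\eta\|^2/N\to_p1/2$. Hence $\Sigma=1+4\cdot\frac14=2$. But $\M\varepsilon=\M e$, so $\sqrt n(\hat\beta-\beta)\to_d\mathcal N(0,1)$.

For (iii), let $a_{jt}$, $b_{jt}$ and a single $s$ be independent uniform signs. On the pair of cells $(2j-1,t)$ and $(2j,t)$, put
\[
\eta=a_{jt}\binom11,\qquad\varepsilon=b_{jt}\binom11+\frac{sa_{jt}}{\sqrt n}\binom1{-1},\qquad\W=\frac12\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.
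\]
Assumption~\ref{a:err} holds with $\Sigma=2$ and operator norms below $3$. Since $\W\eta=0$, all quantities in \eqref{high} vanish. But $\W\varepsilon=s\eta/\sqrt n$, so $\Delta=s$. The limit of $\sqrt n(\hat\beta-\beta)$ is an $\mathcal N(0,2)$ variable minus an independent sign, which has variance $3$.
\end{proof}

\subsection{Proof of Section~\ref{s:asy} results}

In the first two proofs, $N$, $T$ and $n$ refer to the half-panel. This affects only constants.

\begin{proof}[Proof of Lemma~\ref{l:ls}]
Let $\bar\Gamma$ be a best rank-$R_1$ approximation of $\Gamma$. Put $\delta=\hat\beta_{LS}-\beta$, $L=\hat\lambda\hat f'-\bar\Gamma$ and $D=\delta\cdot X+L$. As $L$ has rank at most $2R_1$, Eckart--Young and non-collinearity give $\sqrt{c_0n}\,\|\delta\|\le\|D\|$ with probability approaching one. Hence $\|L\|\le\|D\|+\|\delta\cdot X\|=O_p(1)\|D\|$.

The least squares residual is $\Gamma-\bar\Gamma+\varepsilon-D$. Its norm is at most that of $\Gamma-\bar\Gamma+\varepsilon$, the residual at $(\beta,\bar\Gamma)$. Therefore
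\begin{align*}
\tfrac12\|D\|^2\le\langle\Gamma-\bar\Gamma+\varepsilon,D\rangle
&\le\|\Gamma-\bar\Gamma\|\,\|D\|+|\langle\varepsilon,\delta\cdot X\rangle|+\sqrt{2R_1}\,\|\varepsilon\|_\op\|L\|\\
&=O_p\big(\sqrt nR_1^{-\rho}+1+\sqrt{R_1N}\big)\|D\|.
\end{align*}
So $\|D\|=O_p(\sqrt n\,\xi)$ and $\delta=O_p(\xi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:eig}]
Put $G=\Gamma/\sqrt n$, $\hat G=(Y-\hat\beta_{LS}\cdot X)/\sqrt n$ and $\hat\sigma_j=s_j(\hat G)$. By Lemma~\ref{l:ls} and Assumption~\ref{a:first}, $\|\hat G-G\|_\op=O_p(\xi)$. The vectors $\hat\lambda_r$ and $\hat f_r$ are the $r$th singular vectors of $\hat G$, scaled to have norms $\sqrt N\hat\sigma_r$ and $\sqrt T$.

Put $\bar u_j=\mathbf u_j/\sqrt N$ and $\bar v_j=\mathbf v_j/\sqrt T$. Functions in $H^3(\mathbb R^2)$ are bounded, so $g$ is bounded. For $\sigma_j>0$, the identity $\sigma_ju_j=\int g(\cdot,\gamma)v_j(\gamma)\,\pi_\gamma(d\gamma)$ then shows that $u_j$ is bounded, and likewise $v_j$.

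We first locate the singular values. Fix $J$ and put $G_J=\sum_{j\le J}\sigma_j\bar u_j\bar v_j'$. By Assumption~\ref{a:g}(ii), the Gram matrices of the $\bar u_j$ and of the $\bar v_j$ that enter this sum tend to the identity in probability. So $s_j(G_J)\to_p\sigma_j$ for $j\le J$. Also $\E\|G-G_J\|^2=\sum_{j>J}\sigma_j^2$, which tends to zero as $J\to\infty$. Weyl's inequality gives $\hat\sigma_j\to_p\sigma_j$ for every $j$. The case $j=1$ proves the first claim.

Now let $r\le R_0$. Conditioning on $\alpha_i$ and using Assumption~\ref{a:g}(ii),
\[
\E\|G\bar v_r-\sigma_r\bar u_r\|^2=\frac1N\sum_i\E\Big[\Big(\frac1T\sum_tg(\alpha_i,\gamma_t)v_r(\gamma_t)-\sigma_ru_r(\alpha_i)\Big)^2\Big]=O(1/T).
\]
Symmetrically, $\E\|G'\bar u_r-\sigma_r\bar v_r\|^2=O(1/N)$. Hence $\|(\hat G\hat G'-\sigma_r^2I)\bar u_r\|=O_p(\xi)$. With probability approaching one, every eigenvalue of $\hat G\hat G'$ other than the $r$th is at least a fixed distance from $\sigma_r^2$. So the component of $\bar u_r$ orthogonal to $\hat\lambda_r$ has norm $O_p(\xi)$. Let $c_r\hat\lambda_r$ be the projection of $\mathbf u_r$ on $\hat\lambda_r$. Then $|c_r|\le\|\bar u_r\|/\hat\sigma_r=O_p(1)$. The same argument with $\hat G'\hat G$ handles $\mathbf v_r$.
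\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:bf}]
Cut the line into bins of width $ch$. Let $q$ be the largest number of bins occupied by the entries of any one $\hat\lambda_r$. At most $\|\hat\lambda_r\|^2/M^2$ entries lie outside $[-M,M]$. Taking $M=(Nh)^{1/3}$, Lemma~\ref{l:eig} and Assumption~\ref{a:tune} give
\begin{equation}\label{bins}
q\le\frac{2M}{ch}+2+\frac{O_p(N)}{M^2}=O_p\big(N(Nh)^{-2/3}\big),\qquad\text{so}\qquad R_2^2q=o_p(N).
\end{equation}
The bounds on $\|Ay\|$ below extend to complex $y$ by separating real and imaginary parts.

\emph{Weights (a).} Let $m_i$ be the number of entries of $\hat\lambda_r$ in the bin of $x_i$. Then
\[
0\le H_{r,ij}\le C\,\mathbf 1\{|x_i-x_j|\le h\}/m_i .
\]
The rows of $H_r$ sum to one. A column sum involves at most $2/c+2$ bins, each contributing at most $C$. Thus $\|H_r\|_\op\le C$ by Schur's bound, and $\|H_r\|^2\le C\sum_i1/m_i\le Cq$.

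Let $(z_\ell)$ solve \eqref{bf} for $Qy$, and subtract $Qy$ from the single component $z_r$. The components now sum to $-Ay$. The left sides of \eqref{bf} all become zero except the $r$th, which becomes $(S_r-I)Qy=-Q(I-H_r)y$. So Assumption~\ref{a:stab} gives
\[
\|Ay\|\le\kappa\|(I-H_r)y\|\qquad\text{for every }r .
\]
This bounds $\|A\|_\op$. It also gives the bound for $y=e^{\ii\omega\hat\lambda_r}$, because then each entry of $(I-H_r)y$ has modulus at most $|\omega|h$.

Applied to $(z_\ell)$ itself, Assumption~\ref{a:stab} gives $\|(Q-A)y\|\le\kappa\sum_r\|H_rQy\|$. Let $y$ run through the coordinate vectors and use Minkowski's inequality and \eqref{bins}:
\[
\|I-A\|\le1+\kappa\sum_r\|H_r\|\le1+C\kappa R_2\sqrt q=o_p(\sqrt N).
\]

\emph{Weights (b).} The matrix $\tilde H_r$ is a Gram matrix with nonnegative entries and unit row sums, so $0\preceq\tilde H_r\preceq I$. Hence $P_r:=(I-S_r)^{-1}-I\succeq0$. Equations \eqref{bf} say that $z_r=P_r(y-\sum_\ell z_\ell)$. They therefore have a unique solution, and
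\[
0\prec A=\Big(I+\sum_\ell P_\ell\Big)^{-1}\preceq(I+P_r)^{-1}=I-S_r\preceq I\qquad\text{for every }r .
\]
Since $\tilde H_{r,ij}=0$ when $|x_i-x_j|>2h$, the vector $y=e^{\ii\omega\hat\lambda_r}$ satisfies
\[
\|Ay\|^2\le y^*Ay\le y^*(I-S_r)y\le h^2\|y\|^2+\tfrac12\sum_{ij}\tilde H_{r,ij}|y_i-y_j|^2\le Nh^2(1+2\omega^2).
\]
The integrand of $\tr\tilde H_r$ is at most $\sup\K/h$, and it vanishes outside a set of length $(c+2)hq$. So $\tr S_r\le Cq$, and
\[
\|I-A\|^2\le\tr(I-A)=\sum_r\tr(P_rA)\le\sum_r\tr\big(P_r(I-S_r)\big)=\sum_r\tr S_r=o_p(N).
\]
The proof for $B$ is identical in both cases.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:bias}]
Put $\zeta=N^{-\tau}+\xi$. Since $\tau>1/4$ and $\rho>1$, we can fix $\theta\in(0,1)$ with $\zeta^\theta=o(N^{-1/4})$. For $r\le R_0$,
\[
\|Ae^{\ii\omega\mathbf u_r}\|\le\|Ae^{\ii\omega c_r\hat\lambda_r}\|+\|A\|_\op|\omega|\,\|\mathbf u_r-c_r\hat\lambda_r\|,
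\]
and the left side is also at most $\|A\|_\op\sqrt N$. By Lemmas~\ref{l:eig} and \ref{l:bf}, uniformly in $\omega$,
\[
\|Ae^{\ii\omega\mathbf u_r}\|\le O_p(\sqrt N)\min\{1,(1+|\omega|)\zeta\}\le O_p(\sqrt N)\,(1+|\omega|)^\theta\zeta^\theta .
\]
The same bound holds for $\|Be^{\ii\omega\mathbf v_r}\|$.

Write $\phi_r(x)=\int_{\mathbb R^2}e^{\ii w'x}\hat\phi_r(w)\,dw$. By Cauchy--Schwarz,
\[
\Big(\int(1+\|w\|)^{2\theta}|\hat\phi_r|\,dw\Big)^2\le\int(1+\|w\|)^6|\hat\phi_r|^2\,dw\int(1+\|w\|)^{4\theta-6}\,dw<\infty,
\]
because $\phi_r\in H^3(\mathbb R^2)$ and $\theta<1$. In particular, the inversion formula holds pointwise, and
\[
A\Gamma B'=\sum_{r\le R_0}\int\big(Ae^{\ii w_1\mathbf u_r}\big)\big(Be^{\ii w_2\mathbf v_r}\big)'\,\hat\phi_r(w)\,dw .
\]
Since $\|ab'\|=\|a\|\,\|b\|$ for vectors $a$ and $b$, we obtain $\|A\Gamma B'\|=O_p(N\zeta^{2\theta})=o_p(n^{1/4})$. The argument applies equally to $\Gamma_{X,k}$.
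\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Here $\W=I-B\otimes A=I\otimes(I-A)+(I-B)\otimes A$. By Lemma~\ref{l:bf}, $\|\W\|_\op=O_p(1)$ and
\[
\|\W\|\le\sqrt T\,\|I-A\|+\sqrt N\,\|A\|_\op\|I-B\|=o_p(\sqrt n).
\]
By \eqref{cheb}, $\|\W^*\W\eta_k\|=O_p(\|\W\|_\op\|\W\|)=o_p(\sqrt n)$. The other two quantities in \eqref{high} are $o_p(\sqrt n)$ by Lemma~\ref{l:bias} and Cauchy--Schwarz. Theorem~\ref{t:general} now gives the result.
\end{proof}

\end{document}
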